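# Minimax Limits of the Moreau Envelope Theory for High-Dimensional Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Moreau envelope bound of Zhou, Koehler, Sur, Sutherland and Srebro (2022) implies that, on Gaussian features, empirical risk minimization over a linear class of Rademacher complexity $\rho$ achieves $L_{f_\lambda}\le L_f^*+\lambda\rho^2$. We prove that this guarantee is exactly minimax for every $\lambda$, every $\rho$ and every superlinear convex regression loss of polynomial growth: no learning algorithm, proper or improper, can lower it. The same is true of the optimistic rate $(\sqrt{L^*}+\rho)^2$ for the square loss, and of the excess risk $M\rho$ for symmetric convex $M$-Lipschitz losses. The hard instances have dimension proportional to the sample size.

We also find two places where the theory can be improved. For the squared hinge loss, the minimax excess risk has order $\min\{\rho\sqrt{L^*},(\rho L^*)^{2/3},1\}$, which can be polynomially smaller than the optimistic rate. For the square loss, knowing the covariance always helps. In the noiseless case it lowers the optimal constant from $1$ to a value between $0.36$ and $1/2$.

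## 1 Introduction

Overparameterized linear models can fit noisy labels exactly and still predict well (Bartlett et al., 2020). A generalization bound can account for this only if its constants are right. When the training error is zero and the Bayes error is not, even a spare factor of two rules out a proof of consistency.

For Gaussian features, bounds of this precision are available. Zhou et al. (2022) derive them from a single inequality, valid for any continuous loss $f$ and for misspecified labels. For a class of Rademacher complexity $\rho$ whose best predictor has loss $L_f^*$, it shows that the empirical risk minimizer (ERM) satisfies
$$L_{f_\lambda}(\hat h)\le L_f^*+\lambda\rho^2+o_P(1),\tag{1}$$
where $f_\lambda$ is the Moreau envelope of $f$. Tuning $\lambda$ gives $(\sqrt{L_f^*}+\rho)^2$ for the square and squared hinge losses, and $L_f^*+M\rho$ for $M$-Lipschitz losses.

These bounds are known to be attained by particular predictors. This leaves open whether a different algorithm has a better guarantee. One might expect so, because (1) covers the worst empirical minimizer, whereas a learner can average the minimizers, leave the class, or use statistics other than the training loss.

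In this work, we show that for regression no algorithm has a better guarantee. The cause is the mechanism behind benign overfitting. A large collection of low-variance features can imitate, on the sample, any given vector of norm less than $\rho\sqrt n$. An interpolator uses this to absorb noise, and we use it to hide a signal. We plant a feature of standard deviation almost $\rho$ among many sparse combinations of low-variance features. The learner gets no use from the planted feature, even when it nearly determines the label.

The construction relies on the covariance being unknown, as it is in the model of Zhou et al. (2022). We prove that this is necessary for the square loss. We also show that the square and squared hinge losses, which obey the same upper bound, have different minimax rates.

## 2 Related Work

Koehler et al. (2021) prove uniform convergence of interpolators with constant one, and Zhou et al. (2021) extend it to an optimistic rate for well-specified regression. Zhou et al. (2022) allow general losses and multi-index labels, and Zhou et al. (2023) cover square-root Lipschitz losses. The sharpness results in this line concern specific predictors. For example, Zhou et al. (2022) show that their localized bound is tight for convex ERM, and they exhibit a predictor attaining their Lipschitz bound. The use of low-variance "junk" features in such examples goes back to Zhou et al. (2020).

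Lower bounds against all algorithms are known up to constant or logarithmic factors. Srebro et al. (2010) prove them for optimistic rates, using non-Gaussian data. Raskutti et al. (2011) and Lecué and Mendelson (2013) treat regression over $\ell_q$ balls and subgaussian classes. Pathak and Zhivotovskiy (2026) relate Gaussian width to minimax risk in the sequence model. Exact constants are known for particular well-specified models, including Euclidean spheres (Dicker, 2016), sparse vectors (Su and Candès, 2016) and unconstrained least squares (Mourtada, 2022). To our knowledge, the exact minimax risk as a function of the complexity and the optimal loss had not been determined for the Gaussian model.

Our method is closest to the all-or-nothing results of Reeves et al. (2019) and Niles-Weed and Zadik (2020). From them we take the principle that a planted model within divergence $o(n)$ of a null model reveals nothing at slightly smaller sample sizes. Reeves et al. use a known isotropic design, and Theorem 6 shows that no known design can give our square loss bound.

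The planted vectors are sparse superposition codewords (Joseph and Barron, 2012), and changing a Gaussian law along one hidden direction follows Diakonikolas et al. (2017). Our divergence estimate is a soft covering argument (Wyner, 1975) using fractional moments, as in Hayashi (2006). The main new step is to send the variance of the competing directions to zero, which makes the cost of hiding a feature match the Moreau envelope bound exactly.

## 3 Problem Formulation

**Losses.** A *loss* is a continuous function $f:\mathbb R^2\to[0,\infty)$ of at most polynomial growth. Convexity always refers to the first argument. Given $n$ i.i.d. samples from $\mathcal D$, write
$$L_f(h)=\mathbb E_{\mathcal D}f(h(x),y),\qquad \hat L_f(h)=\frac1n\sum_{i=1}^nf(h(x_i),y_i).$$
The Moreau envelope is $f_\lambda(\hat y,y)=\inf_t\{f(t,y)+\lambda(t-\hat y)^2\}$, and we set $f_\infty=f$.

**Multi-index model.** As in Zhou et al. (2022), $x\sim\mathcal N(0,\Sigma)$ and $y=g(\langle w_1^*,x\rangle,\dots,\langle w_k^*,x\rangle,\xi)$. The noise $\xi$ is independent of $x$, and the vectors $\Sigma^{1/2}w_i^*$ are orthonormal. We write $\|w\|_\Sigma=\|\Sigma^{1/2}w\|_2$.

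**Definition 1.** A *problem of complexity $\rho$* is a sequence $(\mathcal K_n,\mathcal P_n)$. Here $\mathcal K_n$ is a compact set of predictors $h(x)=\langle w,x\rangle+b$ on $\mathbb R^{d_n}$, and $\mathcal P_n$ is a family of multi-index distributions such that
$$\limsup_{n\to\infty}\ \sup_{\mathcal D\in\mathcal P_n}\ \frac1{\sqrt n}\,\mathbb E\sup_{h\in\mathcal K_n}\langle w,x\rangle\le\rho.\tag{2}$$
We also require a constant $R$, independent of $n$, such that $k\le R$, $\|w\|_\Sigma+|b|\le R$ and $\mathbb Ee^{|y|/R}\le2$ throughout.

For Gaussian features, the normalized width in (2) equals the Rademacher complexity of the linear parts of the predictors. Let $L_f^*=\min_{h\in\mathcal K_n}L_f(h)$.

**Minimax values.** A *learner* knows $(\mathcal K_n,\mathcal P_n)$ and maps $n$ samples to an arbitrary measurable function $\hat h$. It may be randomized. We write $X\le c+o_P(1)$ if $\sup_{\mathcal D\in\mathcal P_n}\Pr(X>c+\varepsilon)\to0$ for every $\varepsilon>0$.

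**Definition 2.** Let $\rho>0$.

- $\mathsf R_f(\lambda,\rho)$ is the infimum of all $c$ such that every problem of complexity $\rho$ has a learner with $L_{f_\lambda}(\hat h)-L_f^*\le c+o_P(1)$.
- $\mathsf M_f(L,\rho)$ is the infimum of all $c$ such that every problem of complexity $\rho$ with $L_f^*\le L$ throughout has a learner with $L_f(\hat h)\le c+o_P(1)$.

The superscript "kn" restricts these definitions to problems with *known covariance*, in which all members of $\mathcal P_n$ share the same $\Sigma$.

In this notation, the existing theory gives the following upper bounds.

**Proposition 1** (consequence of Zhou et al., 2022). *For every problem of complexity $\rho$, every loss $f$ and every $\lambda\in(0,\infty)$,*
$$\sup_{h\in\mathcal K_n}\big[L_{f_\lambda}(h)-\hat L_f(h)\big]\le\lambda\rho^2+o_P(1).\tag{3}$$
*Hence $\mathsf R_f(\lambda,\rho)\le\lambda\rho^2$. For the square and squared hinge losses, $\mathsf M_f(L,\rho)\le(\sqrt L+\rho)^2$. For $M$-Lipschitz losses, $\mathsf R_f(\infty,\rho)\le M\rho$. ERM achieves all three bounds.*

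## 4 Moreau Envelope Lower Bounds

Our general result bounds the complexity needed to hide one Gaussian feature from every learner.

**Definition 3.** A *template* consists of a visible feature $u\sim\mathcal N(0,1)$, a hidden feature $\eta\sim\mathcal N(0,\beta^2)$ and a label $y=g(u,\eta,\xi)$, where $u,\eta,\xi$ are independent and $|y|$ has an exponential moment. We require that $(\eta,u,y)$ have a density $\Lambda_0$ with respect to $\mathrm{Law}(\eta)\otimes\mathrm{Law}(u,y)$, with $\mathbb E\Lambda_0(\eta,u,y)^\alpha<\infty$ for some $\alpha>0$.

The last condition holds if $y$ takes finitely many values, because $\Lambda_0\le1/\Pr(y\mid u)$. It also holds for a nondegenerate Gaussian triple, because $\log\Lambda_0$ is then quadratic.

For $r>0$, let $I_r$ be the Kullback–Leibler divergence of $\mathrm{Law}(\eta,u,y)$ from $\mathcal N(0,r^2)\otimes\mathrm{Law}(u,y)$. Define $\mathrm{cost}(r)=r\sqrt{2I_r}$. In terms of mutual information,
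$$\mathrm{cost}(r)^2=2r^2I(\eta;y\mid u)+\beta^2-r^2-r^2\log(\beta^2/r^2).\tag{4}$$
Finally, let $\mathrm{Bayes}(F)=\mathbb E\inf_t\mathbb E[F(t,y)\mid u]$ be the best risk achievable from the visible feature alone.

**Theorem 1.** *Fix a template, a convex loss $F$, and numbers $a\in\mathbb R$, $r,\varepsilon>0$ and $\rho>\mathrm{cost}(r)$. There is a problem of complexity $\rho$, with $d_n=O(n)$, convex $\mathcal K_n$ and finite $\mathcal P_n$, that has the following properties.*

1. *Under every $\mathcal D\in\mathcal P_n$, the label is generated by the template from two linear functions $u,\eta$ of $x$, and the predictor $au+\eta$ belongs to $\mathcal K_n$.*
2. *If $\mathcal D$ is uniform on $\mathcal P_n$ and $n$ is large, every learner has $L_F(\hat h)\ge\mathrm{Bayes}(F)-\varepsilon$ with probability at least $1-\varepsilon$.*

*If $r=\beta$, the covariance is known.*

The parameter $r$ is the standard deviation of the directions among which $\eta$ is hidden. We use two consequences of (4):
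$$\mathrm{cost}(\beta)=\beta\sqrt{2I(\eta;y\mid u)},\qquad\lim_{r\to0}\mathrm{cost}(r)=\beta.\tag{5}$$
With known covariance, the cost grows with the information in the label. With unknown covariance, any feature of standard deviation below $\rho$ can be hidden, however informative it is.

To match (1), we choose the label so that the proximal map of $f(\cdot,y)$ sends the prediction $0$ approximately to $\eta$.

**Theorem 2.** *Let $f(\hat y,y)=\ell(\hat y-y)$ be a convex loss with $\ell(t)/|t|\to\infty$ as $|t|\to\infty$. For all $\lambda,\rho\in(0,\infty)$,*
$$\mathsf R_f(\lambda,\rho)=\lambda\rho^2.$$

This covers $|t|^p$ for every $p>1$, the expectile losses and the squared $\varepsilon$-insensitive loss.

**Remark 1.** Theorem 2 also limits generalization bounds that use the whole sample. Suppose a quantity computed from $h$ and the sample bounded $L_{f_\lambda}(h)$ uniformly with high probability, and was always at most $\hat L_f(h)+\lambda\rho^2-\varepsilon$. Minimizing it would give a learner that contradicts the theorem.

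**Remark 2.** The class in Theorem 1 is a product of simplices, and the constant in $d_n=O(n)$ depends on all the fixed parameters. When $a=0$, the same lower bound holds for an $\ell_1$ ball satisfying (2) in dimension $n^{O(1)}$; see Appendix C.1.

## 5 Applications

### 5.1 Linear Regression with Square Loss

Write "sq" for $f(\hat y,y)=(\hat y-y)^2$.

**Theorem 3.** *For all $L\ge0$ and $\rho>0$,*
$$\mathsf M_{\rm sq}(L,\rho)=(\sqrt L+\rho)^2.$$
*The lower bound uses only jointly Gaussian $(x,y)$ in dimension $O(n)$.*

At $L=0$, the theorem says that in the worst case no algorithm improves on an arbitrary interpolator from the class.

**Remark 3.** For $L>0$, the regression function in our example lies outside the class, and this cannot be avoided. Suppose that $y=h^*(x)+\xi$, with $h^*\in\mathcal K_n$ and centered noise of variance $L$. Let $\hat h$ be the ERM over the convex hull of $\mathcal K_n$. First-order optimality gives
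$$\sum_i\big(\hat h(x_i)-h^*(x_i)-\xi_i/2\big)^2\le\sum_i\xi_i^2/4.$$
Applying (3) to the label $h^*(x)+\xi/2$ then gives $L_{\rm sq}(\hat h)\le L+\rho\sqrt L+\rho^2+o_P(1)$. So the constant in the cross term $2\rho\sqrt L$ is optimal only because the model allows misspecification.

### 5.2 Classification with Squared Hinge Loss

Write "sh" for $f(\hat y,y)=(1-y\hat y)_+^2$, with labels restricted to $\{\pm1\}$.

**Theorem 4.** *Let $\Psi=\min\{\rho\sqrt L,(\rho L)^{2/3},1\}$. There is a universal $c>0$ such that for all $0<L\le1/2$ and $\rho>0$,*
$$L+c\Psi\le\mathsf M^{\rm kn}_{\rm sh}(L,\rho)\le\mathsf M_{\rm sh}(L,\rho)\le L+86\Psi.$$
*As $\rho/\sqrt L\to0$, both minimax values equal $L+(2+o(1))\rho\sqrt L$, uniformly in $L$.*

The term $2\rho\sqrt L$ of the optimistic rate is therefore optimal, including its constant. The term $\rho^2$ is not optimal even in order. For instance, when $L=\rho^4$ and $\rho$ is small, the optimistic rate has order $\rho^2$ and the minimax risk has order $\rho^{10/3}$. The improvement comes from running ERM on a rescaled and shifted class.

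### 5.3 Lipschitz Losses

Zhou et al. (2022) remove a factor of two from the classical symmetrization and contraction bound. No algorithm can remove any more.

**Theorem 5.** *Let $f(\hat y,y)=\ell(\hat y-y)$ be a loss, where $\ell$ is even and convex with smallest Lipschitz constant $M$. For all $\rho>0$,*
$$\mathsf R_f(\infty,\rho)=\mathsf R^{\rm kn}_f(\infty,\rho)=M\rho.$$

An even convex function is either Lipschitz or superlinear. Theorems 2 and 5 thus give an exact minimax statement for every symmetric convex regression loss of polynomial growth.

## 6 Known Covariance

A learner that knows $\Sigma$ can compute population distances between the predictors that fit the sample, and can choose a central one. This strictly improves the optimistic rate.

**Theorem 6.** *For all $L\ge0$ and $\rho>0$,*
$$\sqrt{\mathsf M^{\rm kn}_{\rm sq}(L,\rho)}\le\frac{\sqrt L+\sqrt{2(\sqrt L+\rho)^2-L}}2<\sqrt L+\rho.$$
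*In the noiseless case,*
$$0.36\,\rho^2\le\mathsf M^{\rm kn}_{\rm sq}(0,\rho)\le\tfrac12\rho^2.$$

The upper bound combines (3) with the argument behind Jung's (1901) theorem on enclosing balls. The lower bound uses symmetric rank-one tensors of order three. Together with Theorem 3, it shows that knowing the covariance reduces the noiseless minimax risk by a factor between $2$ and $2.8$.

## 7 Discussion

For regression, the constants of the Moreau envelope theory are information-theoretic limits. A better guarantee needs more than the Rademacher complexity and the optimal loss. The covariance is enough, and so is a well-specified model.

Our results are asymptotic and worst-case over classes of a given complexity, so a particular class may be easier. We have not determined the exact constant in Theorem 6, or the exact squared hinge risk when $\rho/\sqrt L$ does not tend to zero. It would also be interesting to know how the optimal constant changes when the learner is given a number of unlabeled samples proportional to $n$.

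## References

- Auffinger, A., G. Ben Arous, and J. Černý (2013). "Random matrices and complexity of spin glasses." *Comm. Pure Appl. Math.* 66.
- Bartlett, P. L., P. M. Long, G. Lugosi, and A. Tsigler (2020). "Benign overfitting in linear regression." *PNAS* 117.
- Diakonikolas, I., D. M. Kane, and A. Stewart (2017). "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures." *FOCS*.
- Dicker, L. H. (2016). "Ridge regression and asymptotic minimax estimation over spheres of growing dimension." *Bernoulli* 22.
- Han, T. S. (1978). "Nonnegative entropy measures of multivariate symmetric correlations." *Information and Control* 36.
- Hayashi, M. (2006). "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel." *IEEE Trans. Inf. Theory* 52.
- Joseph, A. and A. R. Barron (2012). "Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity." *IEEE Trans. Inf. Theory* 58.
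- Jung, H. (1901). "Über die kleinste Kugel, die eine räumliche Figur einschliesst." *J. Reine Angew. Math.* 123.
- Koehler, F., L. Zhou, D. J. Sutherland, and N. Srebro (2021). "Uniform convergence of interpolators: Gaussian width, norm bounds, and benign overfitting." *NeurIPS*.
- Lecué, G. and S. Mendelson (2013). "Learning subgaussian classes: upper and minimax bounds." arXiv:1305.4825.
- Mourtada, J. (2022). "Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices." *Ann. Statist.* 50.
- Niles-Weed, J. and I. Zadik (2020). "The all-or-nothing phenomenon in sparse tensor PCA." *NeurIPS*.
- Pathak, R. and N. Zhivotovskiy (2026). "Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes." arXiv:2603.02714.
- Perry, A., A. S. Wein, and A. S. Bandeira (2020). "Statistical limits of spiked tensor models." *Ann. Inst. H. Poincaré Probab. Statist.* 56.
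- Raskutti, G., M. J. Wainwright, and B. Yu (2011). "Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls." *IEEE Trans. Inf. Theory* 57.
- Reeves, G., J. Xu, and I. Zadik (2019). "The all-or-nothing phenomenon in sparse linear regression." *COLT*.
- Srebro, N., K. Sridharan, and A. Tewari (2010). "Optimistic rates for learning with a smooth loss." arXiv:1009.3896.
- Su, W. and E. Candès (2016). "SLOPE is adaptive to unknown sparsity and asymptotically minimax." *Ann. Statist.* 44.
- Wyner, A. D. (1975). "The common information of two dependent random variables." *IEEE Trans. Inf. Theory* 21.
- Zhou, L., D. J. Sutherland, and N. Srebro (2020). "On uniform convergence and low-norm interpolation learning." *NeurIPS*.
- Zhou, L., F. Koehler, D. J. Sutherland, and N. Srebro (2021). "Optimistic rates: a unifying theory for interpolation learning and regularization in linear regression." arXiv:2112.04470.
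- Zhou, L., F. Koehler, P. Sur, D. J. Sutherland, and N. Srebro (2022). "A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models." *NeurIPS*. arXiv:2210.12082.
- Zhou, L., Z. Dai, F. Koehler, and N. Srebro (2023). "Uniform convergence with square-root Lipschitz loss." *NeurIPS*.

## A Organization of the Appendices

Appendix B derives Proposition 1 and collects two information-theoretic lemmas. Appendix C proves Theorems 1 and 2. Appendix D proves the results of Section 5, and Appendix E proves Theorem 6.

## B Preliminaries

### B.1 The Upper Bound

For a multi-index distribution, let $\Pi=I-\sum_iw_i^*(w_i^*)^T\Sigma$ and
$$\phi(w)=\big(\langle w,\Sigma w_1^*\rangle,\dots,\langle w,\Sigma w_k^*\rangle,\|\Pi w\|_\Sigma\big),$$
so that $\|\phi(w)\|_2=\|w\|_\Sigma$. Let $\tilde x\sim\mathcal N(0,I_{k+1})$ and $\tilde y=g(\tilde x_1,\dots,\tilde x_k,\xi)$. For $v=(\tilde w,b)$, let $J(v)=\mathbb Ef_\lambda(\langle\tilde w,\tilde x\rangle+b,\tilde y)$, and let $\hat J(v)$ be its empirical version on $n$ samples.

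**Theorem 7** (Zhou et al., 2022, Theorem 1). *Let $\epsilon:\mathbb R^{k+2}\to\mathbb R$ and $C:\mathbb R^d\to[0,\infty]$ be continuous. Suppose that each of the following holds with probability at least $1-\delta/4$:*

- *$\hat J(v)\ge J(v)-\epsilon(v)$ for all $v$;*
- *$\langle\Pi w,x\rangle\le C(w)$ for all $w$, where $x\sim\mathcal N(0,\Sigma)$.*

*Then with probability at least $1-\delta$, all $h=(w,b)$ satisfy*
$$L_{f_\lambda}(h)\le\hat L_f(h)+\epsilon(\phi(w),b)+\lambda C(w)^2/n.$$

*Proof of Proposition 1.* Fix $\varepsilon,\delta>0$. The envelope $f_\lambda$ is continuous, and $0\le f_\lambda\le f$. Since $k$ and each moment of $y$ are bounded, truncation, a finite net and Chebyshev's inequality give $\sup_{\|v\|\le R+1}|\hat J-J|=o_P(1)$. As $\hat J\ge0$, for large $n$ we may take
$$\epsilon(v)=\varepsilon+\min\{1,(\|v\|-R)_+\}J(v).$$

The vectors $\Pi^Tx$ and $(I-\Pi)^Tx$ are independent and centered. Jensen's inequality therefore gives $\mathbb E\sup_{\mathcal K_n}\langle\Pi w,x\rangle\le\mathbb E\sup_{\mathcal K_n}\langle w,x\rangle$. By Gaussian concentration, for large $n$ we may take
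$$C(w)=(\rho+\varepsilon)\sqrt n+T\min_{(w',b)\in\mathcal K_n}\|w-w'\|_2,$$
where $T$ is a $(1-\delta/8)$-quantile of $\|\Pi^Tx\|_2$. Theorem 7 now gives (3).

The ERM has $\hat L_f(\hat h)\le L_f^*+o_P(1)$ by Chebyshev's inequality, which proves (1). For the square and squared hinge losses, $f_\lambda=\frac\lambda{1+\lambda}f$. For $M$-Lipschitz losses, $f\le f_\lambda+M^2/(4\lambda)$. Optimizing over $\lambda$ finishes the proof. ∎

### B.2 From Divergence to Prediction

The first lemma is a form of Han's (1978) inequality.

**Lemma 1.** *Let the law of $(W,Z_1,\dots,Z_m)$ be invariant under permutations of the $Z_i$, and let $\nu$ be a probability measure. Put*
$$\Delta_i=\mathrm{KL}\big(\mathrm{Law}(W,Z_1,\dots,Z_i)\,\big\|\,\mathrm{Law}(W)\otimes\nu^{\otimes i}\big).$$
*If $\Delta_m<\infty$, the increments $\Delta_{i+1}-\Delta_i$ are nondecreasing. In particular, $\Delta_i\le\frac im\Delta_m$.*

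*Proof.* By the chain rule, the increment equals $\mathbb E\,\mathrm{KL}(\mathrm{Law}(Z_{i+1}\mid W,Z_1,\dots,Z_i)\|\nu)$. By convexity, dropping $Z_1$ from the conditioning can only decrease it. By symmetry, the result is the previous increment. The last claim follows because $\Delta_0=0$. ∎

For the next lemma, draw $\mathcal D$ from a prior and then draw $Z_1,Z_2,\dots$ independently from $\mathcal D$. Let $Q$ be a law for $(x,y)$ under which $y$ is conditionally independent of $x$ given some function $u$ of $x$. Put $\Delta_i=\mathrm{KL}(\mathrm{Law}(Z_1,\dots,Z_i)\|Q^{\otimes i})$, and compute $\mathrm{Bayes}(F)$ under $Q$.

**Lemma 2.** *Let $F$ be a convex loss with $\mathbb E_QF(0,y)<\infty$, and let $\varepsilon>0$. There is $\delta>0$, depending only on $F$, $\varepsilon$ and the $Q$-law of $(u,y)$, with the following property. If $m\ge n+2$ and $\Delta_m\le\delta(m-n)$, then every learner using $n$ samples has $L_F(\hat h)\ge\mathrm{Bayes}(F)-\varepsilon$ with probability at least $1-\varepsilon$.*

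*Proof.* Let $F_T=\min\{F,T\}$. We first show that $\mathrm{Bayes}(F_T)\uparrow\mathrm{Bayes}(F)$.

Fix $u$. A nonnegative convex function has limits in $[0,\infty]$ at $\pm\infty$, so $t\mapsto\mathbb E[F_T(t,y)\mid u]$ is continuous on $[-\infty,\infty]$. These functions increase with $T$. By compactness, their minima converge to the minimum of $\mathbb E[F(t,y)\mid u]$ over $[-\infty,\infty]$.

If the value at $+\infty$ is finite, then $F(\cdot,y)$ is almost surely nonincreasing. By dominated convergence, that value is then a limit of values at finite $t$. The same holds at $-\infty$, so the minimum equals the infimum over $\mathbb R$. Integrating over $u$ proves the claim. Fix $T$ with $\mathrm{Bayes}(F_T)\ge\mathrm{Bayes}(F)-\varepsilon/2$.

Now condition on the learner's random seed, and put
$$\psi(x,y)=F_T(\hat h(x),y)-\mathbb E_QF_T(\hat h(x),y).$$
This function is determined by $Z_1,\dots,Z_n$, and
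$$\mathbb E\big[(\mathbb E_{\mathcal D}\psi)^2\big]=\mathbb E\big[\psi(Z_{n+1})\psi(Z_{n+2})\big].$$
The product on the right is bounded by $T^2$ in absolute value and has mean zero under $Q^{\otimes2}$. The expected divergence of $\mathrm{Law}(Z_{n+1},Z_{n+2}\mid Z_1,\dots,Z_n)$ from $Q^{\otimes2}$ is $\Delta_{n+2}-\Delta_n$. By Lemma 1, this is at most $2\Delta_m/(m-n)\le2\delta$. Pinsker's inequality gives $\mathbb E(\mathbb E_{\mathcal D}\psi)^2\le2T^2\sqrt\delta$.

Finally, $L_F(\hat h)\ge\mathrm{Bayes}(F_T)+\mathbb E_{\mathcal D}\psi$. For small $\delta$, Markov's inequality completes the proof. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 1

Write $I=I_r$. Let $\Lambda$ be the density of $(\eta,u,y)$ with respect to $\mathcal N(0,r^2)\otimes\mathrm{Law}(u,y)$. It is $\Lambda_0$ times a ratio of two Gaussian densities. By Cauchy–Schwarz, $\mathbb E\Lambda^\alpha<\infty$ for some $\alpha\in(0,1]$.

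**Construction.** Choose $\gamma>0$ with $\sqrt{1+\gamma}\,\mathrm{cost}(r)<\rho$. For a large integer $B$, put
$$m=\lfloor(1+\gamma)n\rfloor,\qquad s=\lfloor mI/\log B\rfloor+1.$$
The feature vector is $x=(u,z)$, where $z\in\mathbb R^{sB}$ consists of $s$ blocks of length $B$. For $j\in[B]^s$, define the unit vector $v_j=s^{-1/2}\sum_{p=1}^se_{p,j_p}$, which selects one coordinate from each block. Let
$$\mathcal K_n=\big\{x\mapsto au+\langle v,z\rangle:\ v\in\mathrm{conv}\{v_j:j\in[B]^s\}\big\}.$$
To sample from $\mathcal D_j$, draw $(u,\eta,y)$ from the template and an independent $\Gamma\sim\mathcal N(0,I_{sB})$, and set
$$z=\eta v_j+r\big(\Gamma-\langle\Gamma,v_j\rangle v_j\big).$$
Let $\mathcal P_n=\{\mathcal D_j:j\in[B]^s\}$.

Under $\mathcal D_j$, the vector $x$ is centered Gaussian and $\langle v_j,z\rangle=\eta$. This proves property 1. The covariance of $z$ is $r^2I_{sB}+(\beta^2-r^2)v_jv_j^T$, which does not depend on $j$ when $r=\beta$. The boundedness conditions of Definition 1 hold with $k=2$.

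**Complexity.** The expected maximum of $B$ standard Gaussians is at most $\sqrt{2\log B}$. Hence
$$\mathbb E\sup_{h\in\mathcal K_n}h(x)\le r\sqrt{2s\log B}+\beta+r.$$
After division by $\sqrt n$, the right side tends to $r\sqrt{2(1+\gamma)I}<\rho$.

**Marginal likelihood ratios.** Let $Q$ be the law under which $(u,y)$ has its template marginal and $z\sim\mathcal N(0,r^2I_{sB})$ is independent of it. Then $d\mathcal D_j/dQ=\Lambda(\langle v_j,z\rangle,u,y)$.

Fix $j$. For $A\subseteq[s]$, define
$$\Lambda_A=\mathbb E_Q\big[\Lambda(\langle v_j,z\rangle,u,y)\,\big|\,u,y,(z_{p,j_p})_{p\in A}\big].$$
This is the likelihood ratio of the conditioning variables. Under $\mathcal D_j$, the variable $X=\log\Lambda_A$ satisfies
$$\mathbb EX\le\frac{|A|}sI,\qquad\mathbb Ee^{-X}\le1,\qquad\mathbb Ee^{\alpha X}\le\mathbb E\Lambda^\alpha.$$
The first inequality is Lemma 1, applied to the $s$ selected coordinates with $W=(u,y)$. The second holds for any likelihood ratio. The third is Jensen's inequality $\mathbb E_Q\Lambda_A^{1+\alpha}\le\mathbb E_Q\Lambda^{1+\alpha}$.

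It follows that $\mathbb Ee^{\alpha|X|}\le1+\mathbb E\Lambda^\alpha$. Using $e^t\le1+t+t^2e^{|t|}/2$, we obtain
$$\mathbb E_{\mathcal D_j}\Lambda_A^\theta\le\exp\big(\theta|A|I/s+C\theta^2\big)\qquad(0<\theta\le\alpha/2),\tag{6}$$
where $C$ depends only on the template and $r$.

**Divergence of the mixture.** With respect to $Q^{\otimes m}$, the likelihood ratio of $m$ samples from the uniform mixture is
$$\bar\Lambda=B^{-s}\sum_{j'}\prod_{i=1}^m\Lambda(\langle v_{j'},z_i\rangle,u_i,y_i).$$
Work under $\mathcal D_j^{\otimes m}$. Let $\mathcal F$ be generated by all the $(u_i,y_i)$ and all the coordinates selected by $j$. The remaining coordinates are i.i.d. $\mathcal N(0,r^2)$ and independent of $\mathcal F$.

If $j'$ agrees with $j$ exactly on the blocks in $A$, its term in the sum therefore has conditional expectation $\prod_i\Lambda_A(x_i,y_i)$. There are at most $B^{s-|A|}$ such $j'$, so
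$$\mathbb E[\bar\Lambda\mid\mathcal F]\le\sum_{A\subseteq[s]}B^{-|A|}\prod_{i=1}^m\Lambda_A(x_i,y_i).$$
The map $t\mapsto t^\theta$ is concave and subadditive. Together with (6) and $mI/s\le\log B$, this gives
$$\mathbb E\bar\Lambda^\theta\le\sum_A\exp\Big(\theta|A|\big(mI/s-\log B\big)+C\theta^2m\Big)\le2^se^{C\theta^2m}.$$
Now use $\mathbb E\log\bar\Lambda\le\theta^{-1}\log\mathbb E\bar\Lambda^\theta$ and average over $j$. Take $\theta=(\log B)^{-1/2}$, which is at most $\alpha/2$ for large $B$. Then
$$\Delta_m\le\frac{s\log2}\theta+C\theta m\le\frac{(I+C)m}{\sqrt{\log B}}+\sqrt{\log B}.\tag{7}$$
Let $\delta$ be as in Lemma 2. For a large enough constant $B$, the right side of (7) is at most $\delta(m-n)$ for all large $n$. This proves property 2, and $d_n=1+sB=O(n)$. ∎

*Proof of Remark 2.* Take $B=n^K$ for a large integer $K$. Then (7) is $o(n)$, so property 2 still holds. The $\ell_1$ ball of radius $\sqrt s$ in $\mathbb R^{sB}$ contains every $v_j$. Each coordinate of $z$ has variance at most $r^2+\beta^2/s$, so the normalized width of this ball is at most $\sqrt{2(r^2s+\beta^2)\log(2sB)/n}$. Its upper limit is at most $\sqrt{(1+\gamma)(1+1/K)}\,\mathrm{cost}(r)$, which is below $\rho$ for large $K$. ∎

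### C.2 Proof of Theorem 2

The upper bound is Proposition 1. For the lower bound, fix $\beta\in(0,\rho)$.

For $q\in\mathbb R$, let $e(q)$ minimize $t\mapsto\ell(t)+2\lambda qt$. A minimizer exists by superlinearity, and $-2\lambda q\in\partial\ell(e(q))$. Hence $e$ is nonincreasing, and $e(T)\le0\le e(-T)$ for all large $T$.

Fix such a $T$ and an integer $N$. Let $q$ be the point nearest to $\eta$ in the grid $\{iT/N:|i|\le N\}$, and use the template
$$y=q-e(q).$$
The label takes finitely many values and is independent of $u$. By (5), Theorem 1 applies with small $r$, with $a=0$ and with $F=f_\lambda$.

**Risk of any learner.** The subgradient inequality gives $f(t',y)\ge\ell(e(q))-2\lambda q(t'-q)$ for all $t'$. Adding $\lambda(t'-t)^2$ and minimizing over $t'$ yields
$$f_\lambda(t,y)\ge\ell(e(q))-2\lambda qt+\lambda q^2.$$
Since $\mathbb Eq=0$, we get $\mathrm{Bayes}(f_\lambda)\ge\mathbb E\ell(e(q))+\lambda\mathbb Eq^2$.

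**Risk of the hidden predictor.** We have $f(\eta,y)=\ell(e(q)+\eta-q)$. There are two cases.

- If $|\eta|\le T$, this is at most $\ell(e(q))+C_T/N$, because $e$ is bounded on $[-T,T]$ and $\ell$ is locally Lipschitz.
- If $|\eta|>T$, the argument lies between $e(q)$ and $\eta$. By convexity and nonnegativity, the loss is at most $\ell(e(q))+\ell(\eta)$.

Combining the two estimates gives
$$\mathsf R_f(\lambda,\rho)\ge\lambda\mathbb Eq^2-C_T/N-\mathbb E\big[\ell(\eta)\mathbf 1\{|\eta|>T\}\big].$$
Let $N\to\infty$, then $T\to\infty$, and finally $\beta\uparrow\rho$. ∎

## D Proofs for Section 5

### D.1 Linear Regression

To treat exactly noiseless labels, we generate the noise from additional features.

**Lemma 3.** *Consider a problem of complexity $\rho$ in which $y=h_{\mathcal D}(x)+\tau\xi$, with $h_{\mathcal D}\in\mathcal K_n$ and $\xi\sim\mathcal N(0,1)$. Suppose that under some prior, for all large $n$, every learner has $L_{\rm sq}(\hat h)\ge A$ with probability at least $1/2$. Then*
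$$\mathsf M_{\rm sq}(0,\rho+10\tau)\ge A-\tau^2.$$
*If the covariance is known, the same holds for $\mathsf M_{\rm sq}^{\rm kn}$.*

*Proof.* Append independent features $x'\sim\mathcal N(0,I_{4n})$. Use the class $\{h+\langle v,x'\rangle:h\in\mathcal K_n,\ \|v\|\le5\tau\}$ and the labels $h_{\mathcal D}(x)+\langle v,x'\rangle$ with $\|v\|\le5\tau$. This is a noiseless problem of complexity $\rho+10\tau$.

Draw $v\sim\mathcal N(0,\frac{4\tau^2}nI_{4n})$. Conditioning on $\|v\|\le5\tau$ changes its law by $o(1)$ in total variation. Let $X'$ be the $n\times4n$ matrix of new features. Given $X'$, the vector $X'v$ is Gaussian with covariance $S=\frac{4\tau^2}nX'X'^T$. The smallest singular value of $X'$ is at least $\sqrt n/2$ with probability $1-o(1)$, and in that case $S\succeq\tau^2I_n$.

Given a sample from the original problem, we can therefore draw $X'$ and add $\mathcal N(0,S-\tau^2I_n)$ noise to the labels. Jointly with $\mathcal D$, the result is within $o(1)$ in total variation of a sample from the new problem.

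Let $\hat h$ be a learner for the new problem. Put $\bar h(x)=\mathbb E_{x'}\hat h(x,x')$, with value zero where the integral does not converge. By Jensen's inequality, the risk of $\hat h$ is at least $\mathbb E_x(\bar h-h_{\mathcal D})^2$ for every $v$. The simulation makes $\bar h$ a learner for the original problem. So this quantity is at least $A-\tau^2$ with probability at least $1/2-o(1)$. ∎

*Proof of Theorem 3.* Only the lower bound remains. Fix $\beta\in(0,\rho)$, and let $\xi\sim\mathcal N(0,1)$.

If $L>0$, take $0<\tau<\sqrt L$ and use the template
$$y=\Big(1+\frac{\sqrt{L-\tau^2}}\beta\Big)\eta+\tau\xi.$$
Then $\mathbb E(y-\eta)^2=L$. By (5) and Theorem 1 with $a=0$,
$$\mathsf M_{\rm sq}(L,\rho)\ge\mathrm{Var}(y)=\big(\beta+\sqrt{L-\tau^2}\big)^2+\tau^2.$$
Let $\tau\to0$ and $\beta\uparrow\rho$.

If $L=0$, use $y=\eta+\tau\xi$ with $0<10\tau<\rho-\beta$. Apply Theorem 1 at complexity $\rho-10\tau$, and then Lemma 3. This gives $\mathsf M_{\rm sq}(0,\rho)\ge\beta^2$. Let $\beta\uparrow\rho$. ∎

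### D.2 Linear Classification

In the rest of Appendix D, we take $r=\beta$, so the covariance is known. We write $\eta=\beta G$ with $G\sim\mathcal N(0,1)$.

**Lemma 4.** *Let $\mu=\mu(u)\in[-1,1]$, $V=\mathbb E(1-\mu^2)$ and $0<\epsilon\le1/4$. There is a sign $\zeta\in\{\pm1\}$, generated from $(u,G)$ and independent noise, such that*
$$\mathbb E[\zeta\mid u]=\mu,\qquad\mathbb E[(\zeta-\mu)G]=\kappa_\epsilon\,\epsilon V,\qquad2I(G;\zeta\mid u)\le(1+2\sqrt\epsilon)\,\epsilon^2V.$$
*Here $\kappa_\epsilon$ depends only on $\epsilon$ and tends to $1$ as $\epsilon\to0$.*

*Proof.* Let $\bar G$ be $G$ clipped to $[-\epsilon^{-1/2},\epsilon^{-1/2}]$. Start from the law under which $\mathbb E[\zeta\mid u]=\mu$ and $G$ is independent of $(u,\zeta)$. Reweight it by $1+t$, where $t=\epsilon(\zeta-\mu)\bar G$.

We have $|t|\le2\sqrt\epsilon\le1$, and the reweighting preserves the laws of $(u,G)$ and $(u,\zeta)$. This gives the first two claims, with $\kappa_\epsilon=\mathbb E[G\bar G]$. Under the starting law, $\mathbb Et=0$ and $\mathbb Et^2\le\epsilon^2V$. The third claim follows from the inequality $(1+t)\log(1+t)\le t+\frac12t^2(1+|t|)$, valid for $|t|\le1$. ∎

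*Proof of Theorem 4.* We prove the upper bound, then two lower bounds, and then combine them.

**Upper bound.** If $\rho\le\sqrt L$, then $\Psi=\rho\sqrt L$. Proposition 1 gives excess risk at most $2\rho\sqrt L+\rho^2\le3\Psi$.

Suppose that $\rho>\sqrt L$, and let $t\in(0,1]$. Let $Z=h(x)$, where $h\in\mathcal K_n$ has loss at most $L$, and assume first that $\mathbb EZ\ge0$. Checking $y=1$ and $y=-1$ separately gives
$$f(tZ+1,y)\le4f(Z,y)+4\cdot\mathbf 1\{-2/t<Z<0\}.$$
Either $Z$ is a nonnegative constant, or its density is nondecreasing on $(-\infty,0]$. Also, $f(Z,y)\ge1/4$ when $|Z|\le1/2$. Hence
$$\Pr(-2/t<Z<0)\le\frac4t\Pr(-1/2<Z<0)\le\frac{16L}t.$$
So $th+1$ has loss at most $68L/t$. If $\mathbb EZ<0$, the same argument applies to $th-1$.

The class $\{th\pm1:h\in\mathcal K_n\}$ has complexity $t\rho$. Proposition 1 with $t=(L/\rho^2)^{1/3}$ gives
$$\mathsf M_{\rm sh}(L,\rho)\le\big(\sqrt{68L/t}+t\rho\big)^2\le86(\rho L)^{2/3}.$$
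The zero predictor has loss $1$, so $\mathsf M_{\rm sh}\le86\Psi$.

**First lower bound.** We show that for each $\delta\in(0,1]$ there is $c_\delta\in(0,1/2)$ such that
$$\mathsf M_{\rm sh}^{\rm kn}(L,\rho)\ge L+(2-\delta)\rho\sqrt L\qquad\text{whenever }\rho\le c_\delta\sqrt L.\tag{8}$$
Let $V\in(0,1)$ be the right side of (8). Choose $a>0$ so that $\mu=\max\{-1,\min\{1,au\}\}$ satisfies $\mathbb E(1-\mu^2)=V$. Take $y=\zeta$ from Lemma 4, and set
$$\beta=\frac\rho{(1+2\sqrt\epsilon)\,\epsilon\sqrt V}\le\frac{c_\delta}\epsilon.$$
By (5), $\mathrm{cost}(\beta)<\rho$. The Bayes risk given $u$ is $V$, and it is attained by $au$.

Almost surely $y=\mu$ when $|au|\ge1$. Thus the derivative of $f(\cdot,y)$ at $au$ is almost surely $-2(y-\mu)$. This derivative is $2$-Lipschitz as a function of the prediction, so
$$f(au+\beta G,y)\le f(au,y)-2\beta(y-\mu)G+\beta^2G^2\,\mathbf 1\{|au|\le1+\beta|G|\}.$$
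The indicator is justified because both sides vanish outside its event.

The density of $|u|$ is decreasing, and $V\ge\frac34\Pr(|au|\le1/2)$. Hence the event has conditional probability at most $\frac83(1+\beta|G|)V$ given $G$. For $\beta\le1$, taking expectations gives
$$L_f^*\le V-2\beta\kappa_\epsilon\epsilon V+7\beta^2V=V-\rho\sqrt V\cdot\frac{2\kappa_\epsilon-7\beta/\epsilon}{1+2\sqrt\epsilon}.$$
Choose $\epsilon$ and then $c_\delta$, depending only on $\delta$, so that $\beta\le1$ and the last fraction is at least $2-\delta$. Then $L_f^*\le L$, and Theorem 1 proves (8). Together with Proposition 1, this gives the last assertion of the theorem.

**Second lower bound.** For $\vartheta\in(0,1]$, take $a=1/L$, $\beta=\vartheta/L$ and $y=\mathrm{sign}(u+\vartheta G)$. The predictor $au+\eta$ has the correct sign, so its loss is at most $\Pr(|u+\vartheta G|<L)\le L$.

Let $H_2$ be the binary entropy and $\Phi$ the standard normal distribution function. Then
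$$I(G;y\mid u)=\mathbb EH_2(\Phi(u/\vartheta))\le C_1\vartheta,\qquad C_1=\frac1{\sqrt{2\pi}}\int_{\mathbb R}H_2(\Phi(t))\,dt<\infty.$$
Thus $\mathrm{cost}(\beta)^2\le2C_1\vartheta^3/L^2$. This is less than $\rho^2$ for $\vartheta=c'\Psi$, where $c'\le1$ is a small universal constant.

The best sign prediction from $u$ errs with probability $\arctan(\vartheta)/\pi\ge\vartheta/4$, and each error costs at least $1$. Theorem 1 gives
$$\mathsf M_{\rm sh}^{\rm kn}(L,\rho)\ge c'\Psi/4.\tag{9}$$

**Combining the bounds.** Let $c_1$ be the constant in (8) for $\delta=1$. If $\rho\le c_1\sqrt L$, then (8) gives excess risk at least $\Psi$. Otherwise, (8) and monotonicity in $\rho$ give $\mathsf M_{\rm sh}^{\rm kn}\ge(1+c_1)L$. In that case
$$\mathsf M_{\rm sh}^{\rm kn}-L\ge\frac{c_1}{1+c_1}\,\mathsf M_{\rm sh}^{\rm kn},$$
and (9) finishes the proof. ∎

### D.3 Lipschitz Losses

*Proof of Theorem 5.* Fix $\rho'\in(0,\rho)$. Take $\zeta$ from Lemma 4 with $\mu=0$, and set $\beta=\rho'/\epsilon$, $a=0$ and $y=A\zeta$ for some $A>0$. For small $\epsilon$ we have $\mathrm{cost}(\beta)<\rho$, whatever the value of $A$.

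By evenness and convexity, the Bayes risk given $u$ is $\ell(A)$. The hidden predictor has risk $\mathbb E\ell(A-\zeta\eta)$. The slope of $\ell$ tends to $M$ at $+\infty$, so dominated convergence gives
$$\lim_{A\to\infty}\big[\ell(A)-\mathbb E\ell(A-\zeta\eta)\big]=M\,\mathbb E[\zeta\eta]=M\kappa_\epsilon\rho'.$$
By Theorem 1, $\mathsf R_f^{\rm kn}(\infty,\rho)\ge M\kappa_\epsilon\rho'$. Let $\epsilon\to0$ and $\rho'\uparrow\rho$. Proposition 1 gives the matching upper bound. ∎

## E Proof of Theorem 6

### E.1 Upper Bound

Put $\sigma=\sqrt L$, fix $\varepsilon>0$, and let $U=\sigma+\rho+2\varepsilon$. Let $\mathcal H$ be the space of affine functions with the $L^2(\mathcal N(0,\Sigma))$ norm, which the learner can compute. If $p^\circ$ is the projection of $y$ onto $\mathcal H$ and $t^\circ=\|y-p^\circ\|_{L^2}$, then
$$L_{\rm sq}(h)=\|h-p^\circ\|^2+(t^\circ)^2\qquad(h\in\mathcal H).$$

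**The learner.** Let $\mathcal V=\{h\in\mathcal K_n:\hat L_{\rm sq}(h)\le(\sigma+\varepsilon)^2\}$. Let $\mathcal T$ be the compact set of pairs $(p,t)\in\mathcal H\times\mathbb R$ such that
$$\min_{h\in\mathcal V}\|h-p\|^2+t^2\le\sigma^2\qquad\text{and}\qquad\max_{h\in\mathcal V}\|h-p\|^2+t^2\le U^2.$$
The learner outputs the $\hat h\in\mathcal H$ that minimizes $\max_{(p,t)\in\mathcal T}(\|\hat h-p\|^2+t^2)$, or zero if $\mathcal T$ is empty. Call the minimum value $A^2$.

With probability $1-o(1)$, the pair $(p^\circ,t^\circ)$ lies in $\mathcal T$. The first condition holds because $\mathcal V$ contains the population minimizer over $\mathcal K_n$. The second follows from (3) with $\lambda=(\sigma+\varepsilon)/\rho$. On this event, $L_{\rm sq}(\hat h)\le A^2$.

**Bounding $A$.** By first-order optimality for a maximum of smooth convex functions, there are maximizing pairs $(p_i,t_i)\in\mathcal T$ and convex weights $\pi_i$ with $\sum_i\pi_ip_i=\hat h$.

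Choose $h\in\mathcal V$ with $\|h-p_1\|^2+t_1^2\le\sigma^2$. The triangle inequality in $\mathcal H\times\mathbb R$ gives $\|h-\hat h\|\ge A-\sigma$. Therefore
$$U^2\ge\sum_i\pi_i\big(\|h-p_i\|^2+t_i^2\big)=\|h-\hat h\|^2+A^2\ge(A-\sigma)_+^2+A^2.$$
Solving gives $A\le\frac12\big(\sigma+\sqrt{2U^2-\sigma^2}\big)$. Letting $\varepsilon\to0$ proves the first inequality of the theorem. After squaring, the strict inequality reduces to $2\rho^2>0$. ∎

### E.2 Lower Bound

Let $x$ be a standard Gaussian vector in $(\mathbb R^N)^{\otimes3}$, and put $H(\omega)=\langle\omega^{\otimes3},x\rangle$ for unit vectors $\omega\in\mathbb R^N$.

**Theorem 8** (Auffinger et al., 2013, Theorems 2.8 and 2.12, with $p=3$). *Let $E_0\approx1.657$ be the solution above $\sqrt{8/3}$ of*
$$\frac{\log2}2-\frac{E^2}8-\frac34\int_{\sqrt{8/3}}^E\sqrt{t^2-8/3}\,dt=0.$$
*For every $E>E_0$, we have $\Pr(\max_\omega H(\omega)>E\sqrt N)\to0$.*

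The left side is decreasing in $E$. At $E=1.66$, its first two terms sum to less than $0.0022$, while the subtracted integral term exceeds $0.0039$. Hence $E_0<1.66$ and $E_0^{-2}>0.36$. By Gaussian concentration, we also have $\mathbb E\max_\omega H(\omega)\le(E_0+o(1))\sqrt N$.

**Construction.** Fix $\beta,\tau,\gamma>0$. Let $m=\lfloor(1+\gamma)n\rfloor$ and $N=m+3$. Use the class $\{\beta H(\omega):\|\omega\|=1\}$, and let $\mathcal D_\omega$ have labels $y=\beta H(\omega)+\tau\xi$ with $\xi\sim\mathcal N(0,1)$. This problem has identity covariance and complexity $\beta E_0\sqrt{1+\gamma}$.

Draw $\omega$ uniformly from the sphere. Let $Q$ be the product of the marginals of $x$ and $y$, and let $\Lambda_\omega=d\mathcal D_\omega/dQ$. We bound the divergence by a conditional second moment, a method used for spiked tensors by Perry et al. (2020).

**Divergence.** Put $\bar y=y/\sqrt{\beta^2+\tau^2}$, $q=\langle\omega,\omega'\rangle$ and $\kappa=q^3\beta^2/(\beta^2+\tau^2)$. Two normalized labels generated from the same $x$ by $\omega$ and $\omega'$, with independent noise, are standard Gaussians with correlation $\kappa$. Evaluating their joint density on the diagonal and dividing by the marginal densities gives
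$$\mathbb E_{\mathcal D_\omega}[\Lambda_{\omega'}\mid y]=\mathbb E_Q[\Lambda_\omega\Lambda_{\omega'}\mid y]=\frac1{\sqrt{1-\kappa^2}}\exp\Big(\frac{\kappa\bar y^2}{1+\kappa}\Big).$$
For uniform $\omega'$, the density of $q$ is at most $\sqrt N(1-q^2)^{m/2}$. Let $S=\sum_{i\le m}\bar y_i^2$, a chi-squared variable with $m$ degrees of freedom. Apply Jensen's inequality conditionally on the labels, and use $|\kappa|\le|q|^3$ and $1-q^6=(1-q^2)(1+q^2+q^4)$. This gives
$$\Delta_m\le\mathbb E\log\left[2\sqrt N\int_0^1(1+q^2+q^4)^{-m/2}\exp\Big(\frac{Sq^3}{1+q^3}\Big)dq\right].$$
We have $q^2+q^4\ge2q^3$, and $\log(1+t)\ge2t/(2+t)$ for $t\ge0$. Hence
$$\log(1+q^2+q^4)\ge\frac{2q^3}{1+q^3}.$$
The integrand is therefore at most $e^{|S-m|}$, and
$$\Delta_m\le\log(2\sqrt N)+\sqrt{2m}=o(m-n).$$

**Conclusion.** Apply Lemma 2 with constant $u$. For every $\varepsilon>0$ and all large $n$, every learner has risk at least $\beta^2+\tau^2-\varepsilon$ with probability at least $1-\varepsilon$. Lemma 3 then gives
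$$\mathsf M_{\rm sq}^{\rm kn}\big(0,\ \beta E_0\sqrt{1+\gamma}+10\tau\big)\ge\beta^2.$$
For any $\beta<\rho/E_0$, we can choose $\gamma$ and $\tau$ so that this complexity is at most $\rho$. Therefore $\mathsf M_{\rm sq}^{\rm kn}(0,\rho)\ge\rho^2/E_0^2>0.36\,\rho^2$. ∎
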